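# How Much Do the Better Informed Learn? Sharp Error Bounds for Social Learning with Payoff Externality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents move in sequence. Each wants to copy her predecessor in one state and to do the opposite in the other. With probability $\varepsilon_n$, agent $n$ sees only the last action. Otherwise she sees the last $k\ge2$ actions, and her successors cannot tell which case occurred. For this model of Bandyopadhyay (2013), I determine the equilibrium error probability of the better informed agents, up to constant factors, at every date and for every fixed $k$. I assume a uniformly random initial action, continuous symmetric private beliefs with a polynomial tail, and $\varepsilon_n$ constant or decreasing at most polynomially.

With uniform private beliefs and constant $\varepsilon$, the long-run error has order $\varepsilon^{1-2^{-\lfloor k/2\rfloor}}$. For even $k$, I also find the leading constant as $\varepsilon\to0$. Thus no fixed $k$ brings the equilibrium error down to order $\varepsilon$, although a non-equilibrium rule does so with $k=4$. With the same beliefs and $\varepsilon_n=1/(n+1)$, the error has order $n^{-1/2}$ for $k=2,3$ and order $n^{-2/3}$ for every $k\ge4$.

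KEYWORDS: Social Learning, Externality, Limited Observability, Speed of Learning.
JEL Classification: C72, D83.

## 1 Introduction

Social learning relies on two kinds of behavior. Most agents follow their predecessors, which preserves what has been learned. A few agents with strong signals dissent, which corrects mistaken herds. Poorly informed agents interfere with both: they dissent from correct herds, and they make well-founded dissent harder to recognize. This paper measures the resulting loss, and asks how much of it disappears when the other agents observe more of the past.

Take the location example of Bandyopadhyay (2013). Firms choose in turn between a city and a suburb. In one state a firm gains from locating beside the previous firm, and in the other it loses. A single location reveals nothing, since it does not show whether its owner followed or avoided the firm before. Two consecutive locations reveal one firm's guess about the state, and $k$ locations reveal $k-1$ guesses. Now suppose that a fraction $\varepsilon$ of firms see only one location, and that nobody knows which firms these are.

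Bandyopadhyay's Proposition 4.5 and Corollary 4.2 state that learning fails unless this fraction vanishes over time. For $k=2$, his Proposition 4.6 bounds the long-run error from below by a quantity of order $\varepsilon$. One might expect a slightly longer window to attain this order, or to do much better, because a majority of several guesses should filter out rare mistakes.

I show that equilibrium behavior does not achieve this. For his uniform private beliefs, and with $m=\lfloor k/2\rfloor$, an agent at date $n$ who sees $k$ actions errs with probability of order

$$\varepsilon_n^{\,1-2^{-m}}+\sum_{j=1}^m\left(\frac{\varepsilon_n^{\,2^j-1-j}}{n}\right)^{1/(2^j-1)}.\tag{1}$$

The lower and upper bounds match at every date. They hold when the initial action is random and the fraction $\varepsilon_n$ is constant or decreases at most polynomially. Proposition 4.1 gives the corresponding formula for all continuous symmetric beliefs with a polynomial tail.

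For constant $\varepsilon$, the first term of (1) is the long-run error. Its exponent is $1/2$ for $k=2,3$, then $3/4$ for $k=4,5$, then $7/8$, and it never reaches one. The sum shows that society approaches this level through $m$ increasingly slow phases, in which the error falls like $n^{-1}$, $n^{-1/3}$, $n^{-1/7}$, and so on.

The difficulty is that equilibrium is a nonlinear recursion on the probabilities of all $2^{k-1}$ patterns of guesses. Neighborhood beliefs do not form a martingale, and I do not assume a steady state. The proof uses an improvement principle for the number of mistakes in the window, which lets me bound the probabilities of the patterns one level at a time.

Section 2 reviews earlier work, Section 3 sets out the model, and Section 4 states the results. Section 5 concludes. The proofs are in the appendices.

## 2 Related Literature

The study of Bayesian herding begins with Banerjee (1992) and Bikhchandani et al. (1992). Smith and Sørensen (2000) identify the role of unbounded beliefs. Eyster et al. (2014) and Monzón (2019) add payoff interdependence. The closest paper is Bandyopadhyay (2013), from which I take the model and the question. Its quantitative results concern $k=2$. My proofs do not use its propositions.

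A second group of papers studies limited observation. Banerjee and Fudenberg (2004) and Acemoglu et al. (2011) use the improvement principle: an agent can copy a predecessor, and can do better by consulting her own signal. Lemma A.1 adapts this idea to counts. Lobel et al. (2009) obtain polynomial rates when each agent sees her immediate predecessor, which corresponds to $k=2$ and $\varepsilon_n=0$ here. Drakopoulos et al. (2013) ask when learning from a finite window is possible. The comparison of probability flows across a cut in a finite memory goes back to Hellman and Cover (1970). Antić and Pei (2026) study steady states in which agents see a count of recent actions but not who was informed.

A third group adds noise. Zhang et al. (2013) prove that no decision rule learns from a bounded window when decisions are persistently erased or flipped. Their rates concern unbounded windows. Zhao (2026) characterizes the garblings of history that permit learning. Peres et al. (2020) find the optimal rate when some agents follow only their own bounded signals and the others see the whole history.

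The present paper gives matching equilibrium rates for each bounded window, jointly in the date and the level of noise. The long-run bound depends on incentives and does not hold for arbitrary decision rules, as Section 4.4 shows.

## 3 The Model

### 3.1 Payoffs and Externality

The state $\theta$ and an initial action $a_0$ are independent and uniform on $\{0,1\}$. Agents $n=1,2,\dots$ choose actions $a_n\in\{0,1\}$. Call $x_n=\mathbf 1\{a_n=a_{n-1}\}$ the *guess* of agent $n$. She earns one if $x_n=\theta$ and zero otherwise.

This is the payoff structure SES of Bandyopadhyay (2013). His payoff table sets $a_0=1$. However, his opening example starts at random, and his proofs treat a single action as uniform and uninformative. A random $a_0$ makes that property exact.

### 3.2 Signal Structure and Private Beliefs

An agent's private belief is her probability of state 1 given her signal alone. Conditional on $\theta$, private beliefs are independent with distribution function $G_\theta$. Bayes' rule gives $(1-p)\,dG_1=p\,dG_0$.

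**Assumption 1.** The functions $G_0,G_1$ are continuous and satisfy $G_0(p)=1-G_1(1-p)$. For some $\tau,\alpha>0$, we have $G_0(p)\sim\tau p^\alpha$ as $p\to0$.

An agent who uses only her signal errs with probability $g=G_1(1/2)\in(0,1/2)$. By *uniform beliefs* I mean Bandyopadhyay's specification $G_0(p)=2p-p^2$ and $G_1(p)=p^2$. It has $\alpha=1$, $\tau=2$ and $g=1/4$.

### 3.3 Stochastic Network Structure

Fix $k\ge2$. With probability $\varepsilon_n$, agent $n$ has type $N_1$ and sees only $a_{n-1}$. Otherwise she has type $N_k$ and sees the last $k$ actions, or all of $a_0,\dots,a_{n-1}$ if $n<k$. Types are private. They are independent of each other, the state, the signals and $a_0$.

**Assumption 2.** The sequence $\varepsilon_n\in(0,1)$ is nonincreasing, and $n^\sigma\varepsilon_n$ is nondecreasing for some $\sigma\ge0$.

### 3.4 Equilibrium and Learning

In equilibrium each agent maximizes her expected payoff given her predecessors' strategies. Let $y_n=\mathbf 1\{x_n\ne\theta\}$ indicate an error. The quantity of interest is

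$$e_n=\Pr(y_n=1\mid n\text{ has type }N_k).$$

Put $K=k-1$. For $n\ge k$, the *window* is $W_n=(y_{n-K},\dots,y_{n-1})$, and $\mu_n$ is its distribution. For a word $w\in\{0,1\}^K$, the *count* $|w|$ is its number of ones, and $\bar w$ is its complement. Agents see guesses rather than errors, so they cannot distinguish $w$ from $\bar w$. Define

$$q_n(w)=\frac{\mu_n(\bar w)}{\mu_n(w)+\mu_n(\bar w)}.$$

**Lemma 3.1.** *Under Assumption 1, equilibrium play is unique up to null events. For $n\ge k$, conditional on $\theta$, $a_0$ and any history of errors with $W_n=w$, agent $n$ errs with probability*

$$\pi_n(w)=g\varepsilon_n+(1-\varepsilon_n)G_1(q_n(w)).\tag{2}$$

*Moreover, $e_n=\sum_w\mu_n(w)G_1(q_n(w))$.*

**Proof.** In Appendix B. ∎

## 4 Learning under Stochastic Observability

Write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $k$, $\sigma$ and $(G_0,G_1)$. Write $X\asymp Y$ if also $Y\lesssim X$. Set

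$$m=\lfloor k/2\rfloor,\qquad \lambda=1+\alpha,\qquad c_j=\frac{\lambda^j-1}{\alpha},\qquad \beta=\frac{1-\lambda^{-m}}{\alpha}.$$

### 4.1 The Error at Every Date

**Proposition 4.1.** *Under Assumptions 1 and 2, for every $n\ge k$,*

$$e_n\asymp\varepsilon_n^{\beta}+\sum_{j=1}^m\left(\frac{\varepsilon_n^{\,c_j-j}}{n}\right)^{1/(\alpha c_j)}.\tag{3}$$

*Under Assumption 1 with $\varepsilon_n\equiv0$, we have $e_n\asymp n^{-1/\alpha}$ for every $k\ge2$.*

**Proof.** In Appendix B. ∎

For intuition, take uniform beliefs and suppose that a unanimous window is wrong with odds $r$, where $\varepsilon\ll r\ll\sqrt\varepsilon$. Dissent from a wrong herd comes mainly from strong signals, and has probability of order $r$. Dissent from a correct herd comes mainly from $N_1$ agents, and has probability of order $\varepsilon$. One dissent therefore moves the odds to about $r^2/\varepsilon$. In other words, it squares $r/\varepsilon$.

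It takes $m$ dissents to undo a majority. In the long run, correct and wrong herds must be overturned equally often, so the odds after $m$ dissents must be of order one. This gives $(r/\varepsilon)^{2^m}\approx1/\varepsilon$, which is the first term of (1). At earlier dates herds are less trusted, and $j\le m$ dissents suffice to discredit one. This phase produces the $j$th term of the sum.

### 4.2 Speed of Learning

**Corollary 4.1.** *Suppose that beliefs are uniform and Assumption 2 holds.*

*(a) If $\varepsilon_n=1/(n+1)$, then $e_n\asymp n^{-1/2}$ for $k=2,3$, and $e_n\asymp n^{-2/3}$ for every $k\ge4$.*

*(b) For every $k\ge2$, we have $e_n=O(1/n)$ if and only if $\varepsilon_n=O(n^{-2})$.*

**Proof.** In Appendix B. ∎

In (a), observations beyond the fourth do not change the order of the error. By (b), the amount of noise that society can tolerate without slowing down has the same order for every window length.

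### 4.3 The Long-Run Error

For constant $\varepsilon$, Proposition 4.1 gives a long-run error of order $\varepsilon^\beta$. Since $\beta<1/\alpha$, this is much larger than $\varepsilon$ whenever $\alpha\ge1$. As $\varepsilon\to0$, almost all mistakes are then made by the better informed agents. For even $k$ the leading constant is explicit.

**Proposition 4.2.** *Let Assumption 1 hold, let $k$ be even, and let $\varepsilon_n\equiv\varepsilon$. As $\varepsilon\to0$, both $\liminf_n e_n$ and $\limsup_n e_n$ equal*

$$(1+o(1))\,\lambda^{\lambda^{-m}}\left(\frac{g\varepsilon}{\tau}\right)^{\beta}.$$

*For uniform beliefs this is $(2+o(1))(\varepsilon/16)^{1-2^{-k/2}}$.*

**Proof.** In Appendix B. ∎

For uniform beliefs the error is thus asymptotic to $\varepsilon^{1/2}/2$ when $k=2$, and to $\varepsilon^{3/4}/4$ when $k=4$.

### 4.4 Example

The same observations can support a much smaller error. Take uniform beliefs, $k=4$ and a small constant $\varepsilon$. Let $N_1$ agents follow their signals. Tell each $N_4$ agent to adopt the majority of the three guesses she sees, unless her private belief in that state is below $\sqrt\varepsilon$.

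The window is then an irreducible, aperiodic Markov chain. Its error probability $\pi_s$ depends only on the count $s$. We have $\pi_0,\pi_1\asymp\varepsilon$ and $1-\pi_2,1-\pi_3\asymp\sqrt\varepsilon$.

Put $h(0)=1$ and $h(s+1)=h(s)\pi_s/(1-\pi_s)$, and give each four-letter word $v$ the weight $h(|v|)$. Summing out either the first or the last letter gives a three-letter word of count $s$ the weight $h(s)+h(s+1)$. Given the first three letters, the last is a one with probability $\pi_s$. The normalized weights are therefore stationary. (Antić and Pei (2026) also use the irrelevance of order under count-based rules.)

The values $h(0),\dots,h(4)$ have orders $1,\varepsilon,\varepsilon^2,\varepsilon^{3/2},\varepsilon$, so the long-run error is $O(\varepsilon)$. As $\varepsilon\to0$, this rule with four observations outperforms equilibrium with any fixed number.

## 5 Conclusion

For symmetric beliefs with a polynomial tail, formula (3) settles the order of the error under hidden stochastic observability, provided that $\varepsilon_n$ is constant or decreases at most polynomially. A longer window helps, but the exponent of the long-run error improves only with every second observation, and it stays below $1/\alpha$.

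Three questions remain open. I have not found the leading constant for odd $k$. The constants in (3) depend on $k$, so growing windows are not covered. Asymmetric beliefs and tails thinner than any polynomial also need a separate analysis.

## Appendix A

This appendix takes Lemma 3.1 as given and maintains Assumptions 1 and 2. Windows are considered only at dates at least $k$, and an omitted date is $n$. When $\lesssim$ occurs in a hypothesis, the constant in the conclusion may depend on its constant. Note that $K\in\{2m-1,2m\}$, and that $\varepsilon_t\asymp\varepsilon_n$ whenever $t\asymp n$.

Assumption 1 gives $G_1(p)\sim(\tau\alpha/\lambda)p^\lambda$ as $p\to0$. Hence $G_0(p)\asymp p^\alpha$ and $G_1(p)\asymp p^\lambda$ on $[0,1]$. By (2) and symmetry,

$$1-\pi(\bar w)=(1-g)\varepsilon+(1-\varepsilon)G_0(q(w)).\tag{4}$$

It follows that

$$\mu(w)\gtrsim\mu(\bar w)\quad\Longrightarrow\quad 1-\pi(w)\gtrsim1\ \text{ and }\ \pi(\bar w)\gtrsim1.\tag{5}$$

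Let $\delta_n=\mu_n(1^K)$ be the probability of a wrong herd. Define

$$Q_j=\Pr(|W_n|=K-j),\qquad U_j=\Pr(|W_n|=K-j,\ y_n=0),$$
$$T_j=\Pr(j\le|W_n|\le K-j).$$

I call the set of words counted by $T_j$ *band $j$*. It is closed under complements. For $0\le j<m$, put

$$V^j_n=\Pr(|W_n|\ge j+1)+\Pr(|W_n|\ge K-j).$$

Let $F^j_n$ be the probability that the count falls from $j+1$ to $j$ between dates $n$ and $n+1$, plus the probability that it falls from $K-j$ to $K-j-1$.

**Lemma A.1.** *There is $\kappa<1$, depending only on the signal distribution, such that*

$$\mu(w)\pi(w)\le\kappa\,\mu(\bar w)(1-\pi(\bar w))+\varepsilon\mu(w)\tag{6}$$

*for every word $w$. For $0\le j<m$,*

$$-F^j_n\le V^j_{n+1}-V^j_n\le-(1-\kappa)F^j_n+2\varepsilon T_j.\tag{7}$$

**Proof.** Since $G_1(p)=\int_0^p\frac{u}{1-u}\,dG_0(u)$, the ratio $(1-p)G_1(p)/(pG_0(p))$ is below one on $(0,1)$. It is continuous, with limits $\alpha/\lambda$ at zero and $0$ at one. So for some $\kappa<1$,

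$$(1-p)G_1(p)\le\kappa\,pG_0(p).\tag{8}$$

Taking $p=q(w)$ and using (2) and (4) gives (6).

The change in $V^j$ is the sum of the two upward crossing probabilities, minus $F^j$. An upward crossing is an error at a word $w$ with oldest letter $0$ and count $j$ or $K-j-1$. A correct action at $\bar w$ is a downward crossing from $K-j$ or $j+1$, respectively. Summing (6) over these words gives (7). ∎

Put

$$b_j=j-c_j+\beta\lambda^j=j+\sum_{i=1}^{m-j}\lambda^{-i}\qquad(0\le j\le m).$$

Then $\beta=b_0<\dots<b_m=m$, and $b_{j+1}-b_j=\alpha(b_j-j)<1$. Fix $\beta'\in(\beta,1/\alpha)$ so close to $\beta$ that $j-c_j+\beta'\lambda^j\le m$ for all $j<m$. Define

$$d_n=\max\{\delta_n,\varepsilon_n^{\beta'}\},\qquad s_j(n)=\min_{0\le i\le j}d_n^{\lambda^i}\varepsilon_n^{\,i-c_i}.$$

For $j<m$,

$$s_{j+1}=s_j\min\{1,(s_j/\varepsilon^j)^\alpha\},\qquad \varepsilon s_j\le s_{j+1}\le s_j,\qquad s_j\ge\varepsilon^m.\tag{9}$$

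To see this, let $r_i=d^{\lambda^i}\varepsilon^{-c_i}$. Then $r_{i+1}=r_i^\lambda/\varepsilon$ and $r_0^\alpha\ge\varepsilon$, so $r_i$ is nondecreasing in $i$. Consecutive terms $\varepsilon^ir_i$ have ratio $r_i^\alpha$. They decrease until $r_i$ exceeds one and increase afterwards. This gives the first two statements in (9). The third follows from the choice of $\beta'$.

Call a positive sequence $B$ *slow* if, for every $\eta>0$,

$$B_t\le C_\eta(1+\eta)^{n-t}B_n\qquad\text{for all }t\le n,$$

where $C_\eta$ depends only on $\eta$, $k$, $\sigma$ and the signal distribution.

**Lemma A.2.**

*(a) For fixed $n_0$ and $\varepsilon_*>0$, every word has probability $\gtrsim1$ if $n\le n_0$ or $\varepsilon_n\ge\varepsilon_*$.*

*(b) At every date, $\mu_n(0^K)\gtrsim1$ and $\delta_{n+1}\gtrsim\delta_n$.*

*(c) The sequences $d_n$, $s_j(n)$ and $\varepsilon_n^i+s_j(n)$ are slow, for $0\le i,j\le m$.*

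**Proof.** (a) If $\varepsilon_n\ge\varepsilon_*$, each earlier $y_t$ takes each value with conditional probability at least $g\varepsilon_*$. For bounded $n$, use induction. If all error histories have probability bounded below, then neighborhood beliefs are bounded away from zero and one. Both continuations then have probability bounded below.

(b) Let $z_t=\Pr(y_t=1)$. An $N_k$ agent at date $t+1$ can copy the guess $x_t$ unless her private belief in that state is below $z_t$. She then errs with probability $(1-z_t)G_1(z_t)+z_t(1-G_0(z_t))$. By (8),

$$z_{t+1}\le z_t-(1-\kappa)z_tG_0(z_t)+\varepsilon_{t+1}.$$

Suppose that $n$ is large and $\varepsilon_n$ is small. On $[n/2,n]$, the sequence $z_t$ falls by a fixed amount whenever it exceeds $1/(4K)$, and it never rises by more than $1/(4K)$. So $z_t\le1/(2K)$ for $n-K\le t<n$, and $\mu_n(0^K)\ge1/2$. Part (a) covers the other cases. Finally, $\delta_{n+1}\ge\delta_n\pi_n(1^K)\gtrsim\delta_n$ by (5).

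(c) By (b) and (4), $1-\pi_n(1^K)\lesssim\varepsilon_n+\delta_n^\alpha\lesssim d_n^\alpha$. Also $\varepsilon_{n+1}\ge(n/(n+1))^\sigma\varepsilon_n$. By (a), a small $d_n$ forces $n$ to be large. Hence there is $\eta'>0$ such that $d_{n+1}\ge d_n/(1+\eta)$ whenever $d_n\le\eta'$. In all cases $d_{n+1}\gtrsim d_n$.

Apply these inequalities from the last date in $[t,n)$ at which $d>\eta'$, or from $t$ if there is no such date. Since $d_t\le1$, this shows that $d$ is slow. Each $s_j$ is then slow, because $i-c_i\le0$ and $\varepsilon$ is nonincreasing. The sequence $\varepsilon$ is slow because $\varepsilon_t/\varepsilon_n\le(1+n-t)^\sigma$. Sums and positive powers of slow sequences are slow. ∎

The next lemma collects three tools.

**Lemma A.3.**

*(a) Let $i\le K/2$. If $T_l(t)\lesssim\varepsilon_t^l$ for all $l\le i$ and $n-K\le t\le n$, then $\mu_n(w)\gtrsim\varepsilon_n^{|w|}$ whenever $|w|\le i$.*

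*(b) Let $i\ge1$. If $T_i(t)\lesssim T_i(n)$ for $n\le t<n+K$, then with probability $\gtrsim T_i(n)$ the count falls from $i$ to $i-1$ at one of these $K$ steps.*

*(c) Let $B$ be slow, with $B_n\gtrsim1$ for $n<k+K$. Let $0\le Y_n\le2$ and $L_n\ge0$ satisfy*

$$Y_{n+1}\le Y_n-L_n+CB_n.$$

*Suppose that, for some constant $A$, the inequality $Y_n\ge AB_{n+K}$ implies $\sum_{t=n}^{n+K-1}L_t\gtrsim Y_n$. Then $Y_n\lesssim B_n$ at every date.*

**Proof.** (a) By Lemma A.2(a), we may assume $n\ge k+K$. Start from $0^K$ at date $n-K$, which has probability $\gtrsim1$, and append the letters of $w$ in turn. Suppose that the current word $v$ has count $l$ and probability $\gtrsim\varepsilon^l$. Its complement has probability at most $T_l\lesssim\varepsilon^l$. A zero is therefore appended with probability $\gtrsim1$, by (5). A one is appended with probability $\gtrsim\varepsilon$, by (2). Induction gives the claim.

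(b) We may assume that band $i$ is nonempty. Choose a word $w$ in it with $\mu_n(w)\ge2^{-K}T_i(n)$. Follow the event that $W_n=w$ and all subsequent actions so far are correct. Suppose that this event has probability $\gtrsim T_i(n)$ and its current window $v$ is in the band. Then $\mu_t(v)\gtrsim T_i(t)\ge\mu_t(\bar v)$. By (5), the next action is correct with probability $\gtrsim1$. Along this path the count never rises, and it falls below $i$ within $K$ steps.

(c) Whether or not $Y_n\ge AB_{n+K}$, we obtain $Y_{n+K}\le(1-c)Y_n+C'B_{n+K}$ for constants $c\in(0,1)$ and $C'$. Iterate, using slowness with $(1-c)(1+\eta)^K<1$. ∎

The sequences in Lemma A.2(c) satisfy the initial condition of Lemma A.3(c), by Lemma A.2(a). I can now prove the main estimate.

**Lemma A.4.** *At every date and for every $0\le j<m$,*

$$Q_j\lesssim s_j,\qquad U_j\lesssim s_{j+1},$$
$$\Pr(|W_n|=j,\ y_n=1)\lesssim\varepsilon^{j+1}+s_{j+1},\qquad T_{j+1}\lesssim\varepsilon^{j+1}+s_{j+1}.$$

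**Proof.** Use induction on $j$. Since $T_0=1$, the hypothesis gives $T_l\lesssim\varepsilon^l+s_l$ for $l\le j$. If $j\ge1$, it also gives $U_{j-1}\lesssim s_j$.

*Step 1: the bound on $Q_j$.* For $j=0$ we have $Q_0=\delta\le s_0$. For $j\ge1$, I show by a second induction, on $i=j,\dots,m$, that

$$\Pr(i\le|W_n|\le K-j)\lesssim\varepsilon^i+s_j.\tag{10}$$

The case $i=j$ is known. The case $i=m$ gives $Q_j\lesssim s_j$, by (9).

Assume (10) up to some $i<m$, and set

$$Y_n=V^i_n-2\Pr(|W_n|>K-j)=T_{i+1}+2\Pr(K-i\le|W_n|\le K-j).$$

It suffices to prove $Y\lesssim B$, where $B=\varepsilon^{i+1}+s_j$. Let $I_n$ be the probability that the count rises from $K-j$ to $K-j+1$, and put $L_n=(1-\kappa)F^i_n+2I_n$. By (7) and (10),

$$Y_{n+1}-Y_n\le-L_n+2\varepsilon T_i+2U_{j-1}\le-L_n+CB_n.$$

To apply Lemma A.3(c), suppose that $Y_n\ge AB_{n+K}$ with $A\ge1$. Then $Y_t\lesssim Y_n$ for $n\le t\le n+K$. By (10), $Y_n\lesssim\varepsilon_n^i+B_{n+K}$. If $A$ is large enough, it follows that $B_{n+K}\lesssim\varepsilon_n^i$. Slowness gives $s_j(t)\lesssim\varepsilon_t^i$ for $|t-n|\le K$.

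At these dates $T_l(t)\lesssim\varepsilon_t^l$ for every $l\le i$. For $l\ge j$ this follows from (10). For $l<j$ it follows from $s_l\le\varepsilon^{l-j}s_j$. Lemma A.3(a) now gives

$$\mu_t(w)\gtrsim\varepsilon_t^{|w|}\gtrsim\mu_t(\bar w)\qquad(|w|\le i,\ n\le t<n+K).\tag{11}$$

There are two cases.

- If $T_{i+1}(n)\ge Y_n/2$, Lemma A.3(b) gives $\sum_{t=n}^{n+K-1}F^i_t\gtrsim Y_n$.
- Otherwise $\Pr(K-i\le|W_n|\le K-j)\ge Y_n/4$. By (11) and (5), an error has probability $\gtrsim1$ at every word in this range. A run of errors never lowers the count and takes it above $K-j$ within $K$ steps. Hence $\sum_{t=n}^{n+K-1}I_t\gtrsim Y_n$.

Lemma A.3(c) therefore applies, which completes the proof of (10).

*Step 2: the two flows.* If $s_j\ge\varepsilon^j$, then $U_j\le Q_j\lesssim s_j=s_{j+1}$. Otherwise (9) gives $s_l\le\varepsilon^l$ for all $l\le j$. By slowness and Lemma A.3(a), $\mu(w)\gtrsim\varepsilon^j$ when $|w|=j$. For these words $q(w)\lesssim s_j/\varepsilon^j$, so (4) and (9) give

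$$U_j\lesssim s_j\left(\varepsilon+(s_j/\varepsilon^j)^\alpha\right)\lesssim s_{j+1}.$$

In both cases, (6) and (9) give

$$\Pr(|W_n|=j,\ y_n=1)\le U_j+\varepsilon T_j\lesssim\varepsilon^{j+1}+s_{j+1}.$$

*Step 3: the bound on $T_{j+1}$.* Take $Y=T_{j+1}$ and $B=\varepsilon^{j+1}+s_{j+1}$. Let $L_n$ be the probability of leaving band $j+1$. By Step 2, the probability of entering it is $\lesssim B_n$. If $Y_n\ge B_{n+K}$, then $Y_t\lesssim Y_n$ for $n\le t\le n+K$, and Lemma A.3(b) gives $\sum_{t=n}^{n+K-1}L_t\gtrsim Y_n$. Lemma A.3(c) finishes the proof. ∎

## Appendix B

**Proof of Lemma 3.1.** Suppose inductively that $\theta$, $a_0$ and $(y_1,\dots,y_{n-1})$ are independent, and that all error histories have positive probability. Given $\theta$ and the errors, $a_{n-1}$ is either $a_0$ or its complement. It is therefore uniform and independent of the state and the errors. So an $N_1$ agent follows her signal, and errs with probability $g$ in either state.

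An $N_k$ agent observes the equivalent of $a_{n-1}$ and the last $K$ guesses. If $W_n=w$, these guesses have probability $\mu_n(w)$ in the true state and $\mu_n(\bar w)$ in the other. Her neighborhood belief in the false state is thus $q=q_n(w)$. She errs with probability $G_1(q)$ in state 1, and with probability $1-G_0(1-q)=G_1(q)$ in state 0. Indifference has probability zero.

These probabilities lie in $(0,1)$ and do not depend on $\theta$ or $a_0$, which continues the induction. For $n<k$ the same argument applies to the shorter window. ∎

**Proof of Proposition 4.1.** Write

$$D_n=\sum_{j<m}Q_j=\Pr(|W_n|>K-m),\qquad V_n=V_n^{m-1}=2D_n+T_m,\qquad F_n=F_n^{m-1}.$$

By Lemma A.4, $\delta_n\le D_n\lesssim d_n$.

*Step 1: the lower bound $\varepsilon_n^\beta$.* Suppose that $d_n\le\eta\varepsilon_n^\beta$, where $\eta\le1$. Then $s_m\le\eta\varepsilon^m$, and $s_l\le\varepsilon^l$ for all $l\le m$. By Lemma A.4, slowness and Lemma A.3(a), we have $\mu(w)\asymp\varepsilon^{|w|}$ whenever $|w|\le K/2$. The constants do not depend on $\eta$.

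The probability of leaving the set $\{|w|>K-m\}$ is at most $U_{m-1}\lesssim\eta\varepsilon^m$. An error at the word $w=0^m1^{K-m}$ enters this set.

- If $K=2m-1$, then $\mu(w)\gtrsim\varepsilon^{m-1}$ and $\pi(w)\ge g\varepsilon$.
- If $K=2m$, then $\mu(w)\asymp\mu(\bar w)\asymp\varepsilon^m$, and $\pi(w)\gtrsim1$ by (5).

In both cases the probability of entering is $\gtrsim\varepsilon^m$. Fix $\eta$ so small that $D_{n+1}\ge D_n$ whenever $d_n\le\eta\varepsilon_n^\beta$.

Next, $d_n\gtrsim\varepsilon_n^\beta$ implies $\delta_n\asymp d_n$. Indeed, if $d_n\ne\delta_n$, then $\varepsilon_n^{\beta'-\beta}\gtrsim1$ and Lemma A.2(a) applies. So when $d_n>\eta\varepsilon_n^\beta$, we have $D_{n+1}\ge\delta_{n+1}\gtrsim\varepsilon_n^\beta$.

Thus $D_{n+1}\ge\min\{D_n,c\varepsilon_n^\beta\}$ at every date, for some $c>0$. Since $D_k\gtrsim1$ and $\varepsilon_n$ is nonincreasing, $d_n\gtrsim D_n\gtrsim\varepsilon_n^\beta$ for all $n$. In particular $\delta_n\asymp d_n$. Also $s_m\gtrsim\min_j\varepsilon^{b_j}=\varepsilon^m$, so $T_m\lesssim s_m\le d_n$.

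An $N_k$ agent can follow the majority of the guesses she sees, so $e_n\le V_n$. By Lemma A.2(b), $e_n\ge\delta_nG_1(q_n(1^K))\gtrsim\delta_n$. Altogether,

$$e_n\asymp V_n\asymp\delta_n\asymp d_n\gtrsim\varepsilon_n^\beta.\tag{12}$$

*Step 2: the drift.* By (9), either $s_{m-1}\le\varepsilon^{m-1}$ or $s_{m-1}=s_m$. Lemma A.4 therefore gives

$$F_n\le2U_{m-1}+T_m\lesssim s_m,\qquad \varepsilon T_{m-1}\lesssim\varepsilon^m+\varepsilon s_m.\tag{13}$$

By (7), (12) and (13), $d_{n+1}\lesssim d_n$. Together with slowness, this shows that $d$ and each $s_j$ change by bounded factors over a bounded number of dates.

I claim that $F_n\gtrsim s_m$ for $n\ge k+m$. Consider the word $v_j=1^{K-j}0^j$ at date $n-m+1+j$, for $0\le j<m$. The first of these has probability $\gtrsim s_0$. Suppose that $\mu(v_j)\gtrsim s_j$. Since $\mu(v_j)+\mu(\bar v_j)\le T_j\lesssim\varepsilon^j+s_j$, equation (4) shows that the probability of $v_j$ followed by a correct action is

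$$\gtrsim s_j\left(\frac{s_j}{\varepsilon^j+s_j}\right)^\alpha\asymp s_{j+1}.$$

For $j<m-1$ this event leads to $v_{j+1}$. For $j=m-1$ it is counted in $F_n$. This proves the claim. By (7) and (13), when $n\ge k+m$ and $\varepsilon_n$ is below a fixed constant,

$$V_{n+1}\le V_n-c\,s_m(n)+C\varepsilon_n^m.\tag{14}$$

*Step 3: the remaining lower bounds.* Fix $1\le j\le m$, and let $k\le t<n$. By (7), (12) and (13),

$$V_t-V_{t+1}\lesssim s_m(t)\lesssim V_t^{\lambda^j}\varepsilon_t^{\,j-c_j}\le V_t^{\lambda^j}\varepsilon_n^{\,j-c_j}.$$

We have $V_{t+1}\asymp V_t$ and $\lambda^j=1+\alpha c_j$. The mean value theorem therefore gives

$$V_{t+1}^{-\alpha c_j}-V_t^{-\alpha c_j}\lesssim\varepsilon_n^{\,j-c_j}.$$

Summing over $t$ and using $V_k\gtrsim1$ gives $V_n^{-\alpha c_j}\lesssim n\varepsilon_n^{\,j-c_j}$. With (12), this proves the lower bound in (3).

*Step 4: the upper bound.* Fix $n$, write $\varepsilon=\varepsilon_n$, and let $E$ be the right side of (3). We may assume that $n$ is large and $\varepsilon$ is small, since otherwise $E\gtrsim1$. Put

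$$\phi(v)=\min_{1\le j\le m}v^{\lambda^j}\varepsilon^{\,j-c_j}.$$

For $n/2\le t\le n$ we have $s_m(t)\asymp\phi(V_t)$. The index $j=0$ can be omitted here because $d_t\le1$. The definition of $E$ gives $E\ge\varepsilon^\beta$ and $E^{\alpha c_j}\varepsilon^{j-c_j}\ge1/n$. Hence, for $v\ge E$,

$$\phi(v)\ge\frac vE\,\varepsilon^m\qquad\text{and}\qquad\phi(v)\ge\frac{v^{1+\alpha}}{nE^\alpha}.$$

By (14), there is $c'>0$ such that, for every sufficiently large constant $A$,

$$V_t\ge AE\quad\Longrightarrow\quad V_{t+1}\le V_t-\frac{c'V_t^{1+\alpha}}{nE^\alpha}.$$

Each such step raises $V_t^{-\alpha}$ by at least $\alpha c'/(nE^\alpha)$. If $V_t\ge AE$ throughout $[n/2,n]$, then $V_n^{-\alpha}\ge\alpha c'/(3E^\alpha)$, which is a contradiction for large $A$. So $V_t<AE$ at some date in this interval. Afterwards $V$ can rise only from below $AE$, and by $\lesssim\varepsilon^m\le E$. Thus $V_n\lesssim E$, which proves (3).

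Finally, for fixed $n$, the error $e_n$ is continuous in a constant noise level $\varepsilon\in[0,1)$. The constants in (3) do not depend on $\varepsilon$. Letting $\varepsilon\to0$ leaves only the term $j=1$, which is $n^{-1/\alpha}$. ∎

**Proof of Corollary 4.1.** Use (1).

(a) The first term has order $n^{-(1-2^{-m})}$. The $j$th summand has order $n^{-(2^j-j)/(2^j-1)}$. The fraction $(2^j-j)/(2^j-1)$ is at least $2/3$, with equality at $j=2$. This gives both claims.

(b) Necessity follows from the term $\varepsilon_n^{1/2}$ if $m=1$, and from the term $(\varepsilon_n/n)^{1/3}$ if $m\ge2$. If $\varepsilon_n=O(n^{-2})$, every term is $O(1/n)$, because $2^j\ge2j$. ∎

**Proof of Proposition 4.2.** Here $K=2m-1$ and $V=2D$. By (3) and (12), $d_n\asymp\delta_n\asymp\varepsilon^\beta$ at all sufficiently late dates. Below, $o(1)$ and $\sim$ refer to $\varepsilon\to0$, uniformly over those dates.

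We have $s_j\asymp\varepsilon^{b_j}$, so $s_{j+1}=o(s_j)$. By Lemma A.4, $D_n\sim\delta_n$. By (7) and (13), $|D_{n+1}-D_n|\lesssim\varepsilon^m=o(D_n)$. Define

$$\xi=g\varepsilon/\tau,\qquad\rho_0=D_n,\qquad\rho_{j+1}=\rho_j^\lambda/\xi.$$

Then $\rho_j\asymp\varepsilon^{b_j-j}$ and $\rho_m=(D_n/\xi^\beta)^{\lambda^m}$. I claim that

$$\mu(w)\sim(g\varepsilon)^j,\qquad\mu(\bar w)\sim(g\varepsilon)^j\rho_j\qquad\text{whenever }|w|=j<m.\tag{15}$$

For any word and date at which (15) holds, $q(w)\sim\rho_j$. Since $\varepsilon=o(\rho_j^\alpha)$, equations (2) and (4) then give

$$\pi(w)\sim g\varepsilon\left(1+\frac\alpha\lambda\rho_{j+1}\right),\qquad1-\pi(\bar w)\sim\tau\rho_j^\alpha=g\varepsilon\,\frac{\rho_{j+1}}{\rho_j}.\tag{16}$$

Both quantities are $o(1)$. Also $\rho_{j+1}=o(1)$ when $j+1<m$.

To prove (15), start from $0^K$ at date $n-K$, where it holds, and append the letters of $w$ in turn. A word $v$ reached in this way, with count $j$, has two possible predecessors:

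$$v^-=(0,v_1,\dots,v_{K-1}),\qquad v^+=(1,v_1,\dots,v_{K-1}).$$

The word $v^-$ satisfies (15) by induction. By (16), the contributions of $v^-$ to $\mu(v)$, and of its complement to $\mu(\bar v)$, have the values claimed in (15).

The corresponding contributions of $v^+$ and its complement are $\lesssim\varepsilon^{j+1}$ and $\lesssim s_{j+1}$, respectively, and so are negligible. This follows from Lemma A.4 and (13), because they are bounded by:

- $\Pr(|W|=j,\ y=1)$ and $U_j$, if $v_K=1$;
- $T_{j+1}$ and $Q_{j+1}$, if $v_K=0$ and $j<m-1$;
- $F$ and $\Pr(|W|=m-1,\ y=1)$, if $v_K=0$ and $j=m-1$.

This proves (15).

The count rises to $m$ through an error at one of the $\binom{K-1}{m-1}$ words with count $m-1$ and oldest letter $0$. It falls from $m$ through a correct action at the complement of such a word. By (15) and (16),

$$D_{n+1}-D_n=\binom{K-1}{m-1}(g\varepsilon)^m\left(1-\frac{\rho_m}{\lambda}+o(1)\right).$$

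Fix $\eta>0$ and take $\varepsilon$ small. Then $D_n$ falls when $\rho_m>\lambda+\eta$ and rises when $\rho_m<\lambda-\eta$, in each case by an amount bounded away from zero uniformly in $n$. One step changes $\rho_m$ by $o(1)$. Hence $|\rho_m-\lambda|\le2\eta$ at all sufficiently late dates. This gives the stated asymptotic value for $D_n$.

Finally, $e_n\sim D_n$. By Lemma 3.1, (8) and Lemma A.4,

$$|e_n-D_n|=\Big|\sum_{|w|<m}\big[\mu(w)G_1(q(w))-\mu(\bar w)G_0(q(w))\big]\Big|\lesssim\sum_{j<m}U_j=o(\varepsilon^\beta).\qquad∎$$
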